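# Sparse Random Features Algorithm as Iterated Sampling: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the convergence theorem of Yen, Lin, Lin, Ravikumar and Dhillon for the Sparse Random Features algorithm. We compare each iterate with a mixture of the previous iterate and an unbiased sample of the reference solution. This reduces the theorem to one mean-and-variance calculation and one induction, with no proximal gradients, subgradients or optimality conditions. The resulting bound is slightly stronger than the original: after $D$ features drawn in batches of size $R$, the expected objective exceeds that of any reference solution $w$ by at most $2\gamma\|w\|^2/(D+3R)$, where $\gamma$ is the smoothness constant. In particular, no burn-in period is needed. Moreover, a two-feature example shows that this bound is tight within a factor of four, and that the high-probability corollary stated with the original theorem does not hold.

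## 1 Introduction

Random Features [2, 3] replace a kernel machine by a linear model over randomly drawn basis functions. To keep the model small, the Sparse Random Features algorithm of Yen et al. [1] repeatedly draws new features, solves an $\ell_1$-regularized problem, and discards the features that receive zero weight. The main theorem of [1] states that after $D$ draws, the expected objective exceeds that of any square-integrable reference solution by $O(1/D)$.

The proof in [1] adapts the analysis of Randomized Coordinate Descent [4] to a Hilbert space. It expresses the expected progress through a proximal gradient of a rescaled objective, and then uses optimality conditions to remove the working set from the proximal term. This leads to a nonlinear recursion with two phases, and batches need a further argument. The only other proof we know of, given in [5] for Random Binning features, follows the same route.

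If no feature were ever discarded, one could instead use Maurey's sampling argument [6, 3, 7]: the $D$ features support an unbiased estimate of the reference solution, and the minimizer is at least as good as that estimate. However, this argument does not cover the actual algorithm, whose last subproblem may contain few of the features drawn.

In this paper, we show that it is enough to apply the sampling argument to the newest batch and let the previous iterate stand in for all earlier batches. Discarding zero weights leaves that iterate feasible, so every mixture of it with the new estimate is feasible too. Bounding the expected objective of this mixture proves the theorem for all batch sizes at once.

The ingredients are classical. Mixing a current approximation with a new atom goes back to Frank and Wolfe [8], Jones [9] and Barron [10], and Griebel and Oswald [11] analyze a randomized version for quadratic problems. Our contribution is to observe that a single such comparison replaces the proximal analysis of [1].

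## 2 Problem Setup

We use the assumptions of [1]. Given data $\{(x_n,y_n)\}_{n=1}^N$, the loss of a predictor $f:\mathcal X\to\mathbb R$ is

$$Loss(f)=\frac1N\sum_{n=1}^N L(f(x_n),y_n),$$

where $L(\cdot,y)$ is convex and has a $\beta$-Lipschitz derivative.

### 2.1 Features and Sparse Solutions

Let $p$ be a probability density on an index set $H$ with respect to a base measure $dh$, which may be continuous or discrete. The features $\phi_h(x)$ are measurable in $h$ and satisfy $|\phi_h(x)|\le B$. We set $\gamma=\beta B^2$ and fix $\lambda\ge0$.

A finitely supported weight vector $v:H\to\mathbb R$ has predictor and objective

$$f_v=\sum_h v(h)\phi_h,\qquad F(v)=\lambda\|v\|_1+Loss(f_v), \tag{1}$$

where $\|v\|_1=\sum_h|v(h)|$. We write $\delta_h$ for the vector with weight one at $h$ and zero elsewhere.

### 2.2 Kernel and Reference Solutions

A *reference solution* is any function $w$ on $H$ with $\|w\|^2=\int w(h)^2dh<\infty$. Its predictor and objective are

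$$\bar f_w=\int\sqrt{p(h)}\,w(h)\phi_h\,dh,\qquad \bar F(w)=\lambda\int\sqrt{p(h)}\,|w(h)|\,dh+Loss(\bar f_w). \tag{2}$$

The reference of most interest is the solution of the kernel method with kernel $\int p(h)\phi_h(x)\phi_h(x')\,dh$, namely

$$w^*=\underset{w}{\arg\min}\ \ \frac\lambda2\|w\|^2+Loss(\bar f_w)\qquad(\lambda>0). \tag{3}$$

## 3 Sparse Random Features as Iterated Sampling

In this section, we recall the algorithm and the theorem of [1], and then give the new proof.

---

**Algorithm 1** Sparse Random Features [1]

Start from $\bar w^0=0$. For $t=0,1,2,\dots$:

1. Draw fresh independent samples $h_1,\dots,h_R$ from $p$.
2. Form the working set $A^t=\operatorname{supp}(\bar w^t)\cup\{h_1,\dots,h_R\}$.
3. Let $\bar w^{t+1}$ minimize $F$ over the vectors supported on $A^t$.

---

As is implicit in [1], the minimizer in step 3 is assumed to exist and to be chosen measurably from the samples drawn so far. Since $0$ is always feasible,

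$$F(\bar w^t)\le F(0)=\bar F(0), \tag{4}$$

so $E[F(\bar w^t)]$ is well defined and less than $+\infty$.

The result to be proved is [1, Theorem 2]: for every reference solution $w$ and every $t\ge1$,

$$E[F(\bar w^t)]\le\bar F(w)+\frac{2\gamma\|w\|^2}{\max\{t-c,0\}},\qquad c=\frac{2(\bar F(0)-\bar F(w))}{\gamma\|w\|^2}. \tag{5}$$

In [1] the quantity $F(\bar w^t)$ is written $\bar F(w^t)$, through the substitution $\bar w^t=\sqrt p\circ w^t$. The statement presumes $\gamma\|w\|^2>0$ and is vacuous when $t\le c$.

### 3.1 Convergence Analysis

We first bound the outcome of one iteration and then iterate the bound. Smoothness enters only through the following standard fact. Its two-line proof is in the appendix, together with that of the corollary.

**Lemma 1.** *For every real random variable $Z$ of finite variance,*

$$E[L(Z,y)]\le L(E[Z],y)+\frac\beta2\operatorname{Var}(Z).$$

**Theorem 1** (One-Step Comparison). *Let $E_t$ denote expectation given the first $t$ batches. For every reference solution $w$, every $t\ge0$ and every $\alpha\in[0,1]$,*

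$$E_t[F(\bar w^{t+1})]\le(1-\alpha)F(\bar w^t)+\alpha\bar F(w)+\frac{\alpha^2\gamma\|w\|^2}{2R}. \tag{6}$$

*Proof.* Let $u=w/\sqrt p$ where $p>0$, and $u=0$ elsewhere. For $h\sim p$,

$$E[u(h)\phi_h(x)]=\bar f_w(x),\qquad E|u(h)|=\int\sqrt p\,|w|\,dh,\qquad E[u(h)^2]\le\|w\|^2 .$$

The vector

$$v=(1-\alpha)\bar w^t+\frac\alpha R\sum_{j=1}^R u(h_j)\,\delta_{h_j} \tag{7}$$

is supported on $A^t$, so $F(\bar w^{t+1})\le F(v)$. By the triangle inequality,

$$E_t\|v\|_1\le(1-\alpha)\|\bar w^t\|_1+\alpha\int\sqrt p\,|w|\,dh. \tag{8}$$

Given the first $t$ batches, $f_v(x_n)$ is a constant plus $R$ independent terms. Its mean is $(1-\alpha)f_{\bar w^t}(x_n)+\alpha\bar f_w(x_n)$, and its variance is at most $\alpha^2B^2\|w\|^2/R$. Applying Lemma 1, then convexity of $L$, and averaging over $n$ gives

$$E_t[Loss(f_v)]\le(1-\alpha)Loss(f_{\bar w^t})+\alpha\,Loss(\bar f_w)+\frac{\alpha^2\gamma\|w\|^2}{2R}. \tag{9}$$

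Adding $\lambda$ times (8) to (9) yields (6). □

**Theorem 2** (Convergence Rate). *For every reference solution $w$ and all $R,t\ge1$,*

$$E[F(\bar w^t)]\le\bar F(w)+\frac{2\gamma\|w\|^2}{R(t+3)}. \tag{10}$$

*Moreover, (5) holds, even with $\max\{tR-c,0\}$ as its denominator.*

*Proof.* Put $e_t=E[F(\bar w^t)]-\bar F(w)$ and $C=\gamma\|w\|^2/R$. Taking expectations in (6),

$$e_{t+1}\le(1-\alpha)e_t+\frac{\alpha^2C}{2}.$$

The choice $t=0$, $\alpha=1$ gives $e_1\le C/2$, which is (10) for $t=1$. If $e_t\le 2C/(t+3)$, the choice $\alpha=2/(t+3)$ gives

$$e_{t+1}\le\frac{2C(t+2)}{(t+3)^2}\le\frac{2C}{t+4}.$$

This proves (10). The last assertion follows from (10) when $c\ge0$. When $c<0$, it follows from (4), since then $F(\bar w^t)\le\bar F(0)<\bar F(w)$. □

Taking $w=w^*$ recovers Corollaries 1 and 2 of [1] together.

**Corollary 1** (Approximation Guarantee). *After $T\ge1$ iterations, with $D=TR$ features drawn,*

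$$E[F(\bar w^T)]\le\lambda\|w^*\|+Loss(\bar f_{w^*})+\frac{2\gamma\|w^*\|^2}{D+3R}. \tag{11}$$

*The bound also holds with $\max\{D-c,0\}$ in place of $D+3R$.*

### 3.2 Relation to the Coordinate Descent Analysis

The proofs in [1, 5], following [4], also move a fraction $\alpha$ of the way from the iterate to the reference. They expand the loss at the current iterate, so the quadratic term charges for the whole displacement. For continuous $p$ that charge is infinite, because the iterate consists of point masses. The optimality conditions on the working set are needed to remove it.

Lemma 1 instead expands the loss at the *mean* of the trial predictor, so only random fluctuation is charged. Shrinking $\bar w^t$ is deterministic and is handled by convexity alone. As a result, no Hilbert norm of the iterate appears, and the best coordinate step never has to be identified. Repeated draws of a feature are covered by the triangle inequality in (8). Finally, (6) is linear in $F(\bar w^t)$, so we can take expectations regardless of the sign or size of the gap.

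### 3.3 Relation to Sampling and Greedy Methods

For $\alpha=1$, the vector (7) is Maurey's estimate [6], with the importance weights used for Random Features in [3]. Sampling of this kind is used in [7] to sparsify linear predictors. For $\alpha<1$, it is a relaxed greedy step [9, 10, 12] with a random atom in place of the greedy one, and the induction in Theorem 2 is the usual one for the Frank–Wolfe method [8, 13].

The closest randomized result we know of outside [1, 5] is that of [11]. There, shrinking the iterate and adding a correction from a random subspace gives expected squared error $O(1/t)$ for quadratic problems in Hilbert space, with no $\ell_1$ term. In our setting, (7) serves only as a comparison point, and the algorithm needs to know neither $w$ nor $\alpha$.

## 4 A Two-Feature Example

In this section, we use one family of instances to show how far the guarantee can be strengthened. Nothing here is needed for the proof above.

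Fix $0<s<1/2$. Let $H=\mathcal X=\{0,1\}$ with counting measure, $\phi_h(x)=\mathbf 1[x=h]$, $p(1)=s^2$ and $p(0)=1-s^2$. Take the single data point $(x_1,y_1)=(1,1)$, the loss $L(z,y)=\frac12(z-y)^2$, and $\lambda=s/2-s^2$. Then $\gamma=1$ and $F\ge0$. The objective stays at $1/2$ until feature $1$ is drawn. Hence, after $D=TR$ draws,

$$P\big[F(\bar w^T)=\tfrac12\big]\ge(1-s^2)^D\ge1-Ds^2. \tag{12}$$

**The expected rate is tight.** Take $w(0)=0$ and $w(1)=Ds$, so that $\bar F(w)=\lambda Ds^2+\frac12(1-Ds^2)^2$. By (12), $E[F(\bar w^T)]\ge\frac12(1-Ds^2)$, and therefore

$$E[F(\bar w^T)]-\bar F(w)\ge\frac{\gamma\|w\|^2}{2D}\,(1-Ds^2-2\lambda).$$

The last factor tends to one as $s\to0$. Thus the constant in (10) is optimal for $T=1$, and within a factor of four of optimal for all $T$ and $R$.

**The rate does not hold with high probability.** Corollary 3 of [1] asserts that

$$F(\bar w^T)\le\lambda\|w^*\|+Loss(\bar f_{w^*})+\epsilon \tag{13}$$

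holds with probability at least $1-\rho$ whenever

$$D\ge\frac{2\gamma\|w^*\|^2}{\epsilon}\Big(1+\log\frac1\rho\Big)+2-\frac4c+c. \tag{14}$$

In our example, (3) gives $w^*(0)=0$ and $w^*(1)=s/(\lambda+s^2)=2$, so

$$\lambda\|w^*\|+Loss(\bar f_{w^*})=s-2s^2+\tfrac12(1-2s)^2=\tfrac12-s.$$

Also $0\le\bar F(w^*)\le\frac12-s$, which gives $0<c\le\frac14$. Choose $\epsilon=s/2$ and $\rho=1/2$. Then (14) holds for every $D\ge32/s$, while (13) fails on the event in (12). For $s=1/100$ and $D=3200$, that event has probability at least $0.68$, which exceeds $\rho$. More generally, (12) shows that success with probability $1/2$ requires $D\ge1/(8\epsilon^2)$ in this family, although $\gamma$ and $\|w^*\|$ stay fixed.

The corollary was derived from [4, Theorem 1], which assumes a nonnegative sequence. The gap $F(\bar w^t)-\bar F(w^*)$ can be negative, because $w^*$ need not minimize the $\ell_1$-regularized objective. The main theorem of [1] and its corollaries in expectation are unaffected, as Section 3 shows.

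# Appendix

## 1 Proof of Lemma 1

Let $m=E[Z]$. Integrating the Lipschitz bound on $L'$ from $m$ to $Z$ gives

$$L(Z,y)\le L(m,y)+L'(m,y)(Z-m)+\frac\beta2(Z-m)^2.$$

Take expectations, and note that the linear term has mean zero. □

## 2 Proof of Corollary 1

As in [1], the Cauchy–Schwarz inequality and $\int p\,dh=1$ give $\int\sqrt p\,|w^*|\,dh\le\|w^*\|$. Hence $\bar F(w^*)\le\lambda\|w^*\|+Loss(\bar f_{w^*})$. Substitute this into the two bounds of Theorem 2 with $w=w^*$ and $t=T$. □
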